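\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}

\begin{document}

\title{Convex Hulls of Semialgebraic Sets\\ and the Number of Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a compact semialgebraic set of dimension $d$. We prove that $\conv(S)$ is an affine section of $\conv(V)$, where $V$ is the image of an intersection of $d+1$ ellipsoids under a quadratic map. The number of ellipsoids depends neither on the degree of $S$ nor on the space containing it. We also prove that $d+1$ is optimal for every $d\geq 2$. If $S$ is embedded by the monomials of degree at most $12$, then its convex hull cannot be obtained, by sections and projections, from semidefinite cones and any finite number of such hulls with $d$ ellipsoids each. Thus the number of quadratic constraints defines an infinite hierarchy, which starts with semidefinite representable sets and exhausts all compact convex semialgebraic sets.
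\end{abstract}

\section{Introduction}

One goal of convex algebraic geometry is a family of simple convex sets from which all convex semialgebraic sets can be built. Natural candidates are the convex hulls of quadratically parameterized sets $V=f(T)$. Here $f:\re^n\to\re^m$ is a quadratic map and
\begin{equation}\label{def:T}
T=\{x\in\re^n:\ q_i(x)\geq 0\ (1\leq i\leq k_0),\quad q_i(x)=0\ (k_0<i\leq k)\}
\end{equation}
is given by $k$ quadratic constraints. We call $T$ {\it elliptic} if some combination $\sum\mu_iq_i$, with $\mu_1,\ldots,\mu_{k_0}\geq 0$, has negative definite quadratic part. This condition is used in \cite[Section~3]{Nie}, and it holds whenever one of the constraints defines an ellipsoid. Every $\conv(f(T))$ is a linear image of
\[
\mc{H}(T)=\conv\left\{\begin{bmatrix}1&x^T\\ x&xx^T\end{bmatrix}:\ x\in T\right\}.
\]
A {\it $k$-representation} of a convex set $K$ is a description
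\begin{equation}\label{def:rep}
K=\{z:\ (z,Y_0,Y_1,\ldots,Y_J)\in L\ \text{ for some } Y_0\succeq 0,\ Y_j\in\mc{H}(T_j)\},
\end{equation}
where $L$ is an affine subspace and each $T_j$ is elliptic with at most $k$ constraints. The number $J$ and the matrix sizes are arbitrary. The smallest possible $k$ is the {\it level} of $K$, denoted $\lev(K)$. It does not increase under affine sections or affine images.

Nie \cite{Nie} proved that $\mc{H}(T)$ equals its first order moment relaxation when $T$ is compact and $k=1$. Hence the sets of level at most one are exactly the projections of spectrahedra. Nemirovski \cite{Nem} asked whether every convex semialgebraic set is such a projection, and Helton and Nie \cite{HN} conjectured that it is. Scheiderer proved this for closed convex hulls of one-dimensional sets \cite{Sch1}. He also showed that every semialgebraic set of dimension at least two has a polynomial image for which it fails \cite{Sch2}. Later counterexamples include separable states \cite{Faw}, copositive matrices \cite{BKT} and, in a recent preprint, hyperbolicity cones \cite{OAI}.

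These results do not say what must be added to semidefinite programming to obtain the missing sets. Allowing a few more quadratic constraints is a natural choice. For fixed $k$, feasibility and approximate quadratic optimization over an elliptic $T$ take polynomial time \cite{Bar,GP,Bie}. Work on $\mc{H}(T)$ for $k\geq2$ has mostly sought tight relaxations of it, as in \cite{BA13,BA26}. We ask instead what it can represent. The usual reduction of polynomial constraints to quadratic ones spends one equation on each monomial, so the resulting $k$ grows with the degree. A simple identity shows that this is wasteful. If $\|a\|=1$ and $a^Tb_i=u_i$ for $i=1,\ldots,d$, then
\[
\sum_{i=1}^d\|b_i\|^2-\|u\|^2=\sum_{i=1}^d\|b_i-u_ia\|^2 .
\]
The left hand side is quadratic. So, under these $d+1$ constraints, all the relations $b_i=u_ia$ hold on one face of the convex hull, however long the vectors are.

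In this paper we determine the number of constraints needed in each dimension. Let $S$ be a compact semialgebraic set of dimension $d\geq1$. Let $M_D(S)=\conv\{[s]_D: s\in S\}$, where $[s]_D$ is the vector of all monomials of degree at most $D$. We prove that
\[
\lev(\conv(S))\leq d+1,\qquad\text{and}\qquad \lev(M_D(S))=d+1\quad\text{if } d\geq 2,\ D\geq 12 .
\]
The upper bound needs only one intersection of $d+1$ ellipsoids. We prove it first for sets parameterized by polynomial matrices (Section~2) and then in general (Section~3). In particular, the Helton--Nie conjecture becomes true for compact sets in $\re^m$ when one ellipsoid is replaced by $m$ ellipsoids. The lower bound (Section~4) rests on an S-lemma for several constraints. In the present terms, the nonrepresentability theorems quoted above say that certain sets have level at least two. To our knowledge, no larger lower bound was known, and no upper bound in terms of the dimension alone was known for $d\geq2$.

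\bigskip
{\it Notations} \, Quadratic means of degree at most two. An ellipsoid is a set $\{q\geq0\}$ with nonempty interior, where $q$ has negative definite quadratic part. The norm $\|\cdot\|$ is Euclidean, and $\ball$ is the closed unit ball of $\re^d$. For a quadratic form $Q$, the associated symmetric bilinear form is written $Q(x,x')$. We also regard $Q$ as the linear function $Y\mapsto Q\bullet Y$ on symmetric matrices. For an affine variety $Z$ over $\re$, its coordinate ring is $\re[Z]$ and its set of real points is $Z(\re)$.

\section{Polynomial matrix parametrization}

Suppose $A=(A_1,\ldots,A_l)$ is a tuple of symmetric $r\times r$ matrices whose entries are polynomials in $u\in\re^d$, with $d\geq1$. Write $w^TAw$ for the vector $(w^TA_1w,\ldots,w^TA_lw)$. For $0<R\leq\infty$, consider the set of finite sums
\[
\mc{C}_R(A)=\Big\{\sum_\nu w_\nu^TA(u_\nu)w_\nu:\ u_\nu\in\ball,\ w_\nu\in\re^r,\ \sum_\nu\|w_\nu\|^2\leq R\Big\}.
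\]

\begin{theorem}\label{thm:mat}
For every $A$ and every $R<\infty$, there exist an intersection $T\subset\re^n$ of $d+1$ ellipsoids and a quadratic map $f:\re^n\to\re^l\times\re^3$ such that
\[
\mc{C}_R(A)\ \subseteq\ \{z:\ (z,0)\in\conv(f(T))\}\ \subseteq\ \mc{C}_\infty(A).
\]
\end{theorem}

\begin{proof}
The map $\chi(u)=(3-4\|u\|^2)u$ sends both $\ball$ and $\frac12\ball$ onto $\ball$. Expand $A(\chi(u))=\sum_{|\alpha|\leq D}u^\alpha A^{(\alpha)}$, and let $\sigma=\binom{d+D}{d}$. The variables are $d+1$ vectors of equal length,
\[
a=\big(u,(w_\alpha)_{|\alpha|\leq D}\big),\quad b_1,\ \ldots,\ b_d,\qquad u\in\re^d,\ w_\alpha\in\re^r .
\]
Put $\kappa=\sum_i\|b_i\|^2-\|u\|^2$ and
\begin{equation}\label{def:q}
q_0=1-\|a\|^2-\tfrac13\kappa,\qquad q_i=q_0+\tfrac12(u_i-a^Tb_i)\quad(1\leq i\leq d).
\end{equation}
The quadratic part of $-q_0$ is at least $\frac23\|a\|^2+\frac13\sum_i\|b_i\|^2$, and $\frac12|a^Tb_i|\leq\frac14(\|a\|^2+\|b_i\|^2)$. So $T=\{q_0\geq0,\ldots,q_d\geq0\}$ is an intersection of $d+1$ ellipsoids.

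Suppose all $q_i$ vanish. Then $\|u\|^2\leq\frac32$, $\|a\|^2=1-\frac13\kappa$ and $a^Tb_i=u_i$. Expanding the squares gives
\begin{equation}\label{eq:key}
\sum_{i=1}^d\|b_i-u_ia\|^2=\kappa\,\big(1-\tfrac13\|u\|^2\big).
\end{equation}
Hence $\kappa\geq0$ at such points, and
\begin{equation}\label{eq:face}
q_0=\cdots=q_d=\kappa=0\quad\Longleftrightarrow\quad\|a\|=1\ \text{ and }\ b_i=u_ia\ \text{ for all } i .
\end{equation}
Let $b_{i,\alpha}$ be the block of $b_i$ in the position of $w_\alpha$, and let $e_i$ be the $i$th unit vector. Define
\[
\rho=\sum_{i=1}^d\sum_{|\alpha|<D}\|b_{i,\alpha}-w_{\alpha+e_i}\|^2,\qquad
f=\Big(2\sigma R\sum_{|\alpha|\leq D}w_0^TA^{(\alpha)}w_\alpha,\ \ \sum_{i=0}^dq_i,\ \ \kappa,\ \ \rho\Big).
\]

Take a convex combination of points of $f(T)$, with positive weights, whose last three coordinates are zero. At each point of $T$ that is used, first all $q_i$ vanish, then $\kappa$ vanishes by \eqref{eq:key}, and $\rho$ vanishes as well. By \eqref{eq:face}, such points correspond exactly to the pairs $(u,w_0)$ with
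\begin{equation}\label{eq:norm}
\|u\|^2+\|w_0\|^2\sum_{|\alpha|\leq D}u^{2\alpha}=1,
\end{equation}
through $w_\alpha=u^\alpha w_0$ and $b_i=u_ia$. There the first component of $f$ equals $2\sigma R\,w_0^TA(\chi(u))w_0$. This proves the second inclusion.

For the first inclusion, consider a term $w_\nu^TA(u_\nu)w_\nu$ with $w_\nu\neq0$. Write $u_\nu=\chi(u)$ with $\|u\|\leq\frac12$. Let $w_0$ be a multiple of $w_\nu$ satisfying \eqref{eq:norm}, so that $\|w_0\|^2\geq 3/(4\sigma)$. Give the corresponding point of $T$ the weight $\|w_\nu\|^2/(2\sigma R\|w_0\|^2)$. These weights have sum at most one. Put the remaining weight on a point with $\|u\|=1$ and $w_0=0$, where $f=0$.
\end{proof}

\begin{exm}\label{exm:ball}
Take $r=1$ and $A(u)=[u]_D$. In both $\mc{C}_1(A)$ and $\mc{C}_\infty(A)$, the section where the constant monomial equals $1$ is $M_D(\ball)$. So $M_D(\ball)$ is a section of $\conv(f(T))$, where $T$ is given by \eqref{def:q} in
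\[
n=(d+1)\Big(d+\tbinom{d+3D}{d}\Big)
\]
variables. For instance, three ellipsoids represent the convex hull of any polynomial image of a disc, and $n$ is quadratic in the degree. \qed
\end{exm}

\section{General semialgebraic sets}

A semialgebraic set usually has no polynomial or rational parametrization. Nevertheless, it needs no additional constraint.

\begin{theorem}\label{thm:up}
Let $S\subset\re^m$ be a nonempty compact semialgebraic set of dimension at most $d$, with $d\geq1$. Then there exist an intersection $T$ of $d+1$ ellipsoids and a quadratic map $f$ such that
\[
\conv(S)=\{z\in\re^m:\ (z,0)\in\conv(f(T))\}.
\]
\end{theorem}

The proof uses two lemmas. The first is a standard consequence of resolution of singularities.

\begin{lem}\label{lem:res}
The set $S$ is a finite union of sets $F(Z(\re))$, where $Z$ is a smooth irreducible affine variety over $\re$ of dimension at most $d$, the set $Z(\re)$ is nonempty and compact, and $F$ is a polynomial map.
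\end{lem}

\begin{proof}
By \cite[Theorem~2.7.2]{BCR}, $S$ is a finite union of sets $\{g_1\geq0,\ldots,g_l\geq0\}$. Each is the projection of the compact algebraic set $\{(s,t):t_i^2=g_i(s)\}$, which has the same dimension. Let $W$ be an irreducible component of the Zariski closure of this algebraic set. By \cite{Hir}, there is a smooth irreducible closed subvariety of $W\times\mathbb{P}^n$ whose projection to $W$ is an isomorphism over the smooth locus of $W$. Its real points form a compact set. Removing the quadric $\sum x_i^2=0$ of $\mathbb{P}^n$ makes it affine and loses no real point. The real singular points of $W$ form a compact algebraic set of smaller dimension, and we finish by induction.
\end{proof}

Fix such a pair $(Z,F)$. Let $P\subset\re[Z]$ be spanned by $1$ and the components of $F$. Let $P_+$ be the cone of all $p\in P$ that are nonnegative on $Z(\re)$. We regard elements $\eta\in\mathrm{Sym}^2P$ as symmetric functions on $Z\times Z$.

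The next lemma starts from Hermite's trace form, which is indefinite because of the nonreal points of $Z$. We repair it by a term that is quadratic in $p$. Positivity at nonreal points, followed by a compactness argument, is also used in \cite{KN}, with a different construction.

\begin{lem}\label{lem:patch}
Let $0\neq p_0\in P_+$ and $\zeta_0\in Z(\re)$. There exist continuous maps $\zeta:\ball\to Z(\re)$ and $w:\ball\to\re^r$, and a real symmetric $r\times r$ matrix $A(p,\eta;u)$, linear in $(p,\eta)\in P\times\mathrm{Sym}^2P$ and polynomial in $u$, such that:
\begin{itemize}
\item[(i)] $\zeta(\ball)$ is a neighborhood of $\zeta_0$ in $Z(\re)$;
\item[(ii)] $w(u)^TA(p,\eta;u)w(u)=p(\zeta(u))$ for all $p,\eta$ and all $u\in\ball$;
\item[(iii)] for every $p\in P_+$ near $p_0$, there is $\eta$ with $A(p,\eta;u)\succeq0$ for all $u\in\ball$.
\end{itemize}
\end{lem}

\begin{proof}
Let $e=\dim Z$. We construct everything in $e$ variables, and the other $d-e$ variables are not used. The variety $Z$ has a smooth real point, so it is irreducible over $\mathbb{C}$.

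Choose a general real affine map $\pi:Z\to\mathbb{C}^e$ with $\pi(\zeta_0)=0$. Its zero fiber is cut out by a general linear space of codimension $e$ through $\zeta_0$. This space is transversal to $Z$ at $\zeta_0$, and by Bertini's theorem also at the other intersection points. Away from $\zeta_0$ it misses any given subvariety of dimension less than $e$. In particular it misses the other zeros of $p_0$ and the points of $Z$ at infinity. Hence $\pi$ is finite, and its fiber over a small $u$ consists of distinct points $\zeta_1(u),\ldots,\zeta_r(u)$, holomorphic in $u$, with
\[
\zeta_1(0)=\zeta_0,\qquad p_0(\zeta_j(0))\neq0\quad(j\geq2).
\]
For real $u$, conjugation permutes these points by a fixed involution $j\mapsto\bar j$, with $\bar1=1$. Put $\zeta=\zeta_1$.

Choose $\theta\in\re[Z]$ with distinct values on the zero fiber. Let $\xi_j=(1,\theta(\zeta_j),\ldots,\theta(\zeta_j)^{r-1})^T$. Choose $\gamma$ with $\gamma\,|p_0(\zeta_j(0))|>1$ for all $j\geq2$. By interpolation, there is a real symmetric polynomial function $H$ on $Z\times Z$ such that $H(\zeta_j(0),\zeta_l(0))$ equals $\gamma$ if $l=\bar j\neq j$, and equals $0$ otherwise. Define
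\[
A(p,\eta;u)=\sum_{j}p(\zeta_j)\,\xi_j\xi_j^T+\sum_{j\neq l}H(\zeta_j,\zeta_l)\,\eta(\zeta_j,\zeta_l)\,\xi_j\xi_l^T .
\]
For $g\in\re[Z]$, the trace $\Tr g=\sum_jg(\zeta_j(u))$ belongs to $\re[u]$, because $g$ is integral over this integrally closed ring. Also $\sum_{j\neq l}g(\zeta_j)g'(\zeta_l)=\Tr g\,\Tr g'-\Tr(gg')$. So the entries of $A$ are real polynomials in $u$.

Let $w(u)$ solve $w^T\xi_1=1$ and $w^T\xi_j=0$ for $j\geq2$. This vector is continuous, and it is real by uniqueness. It satisfies (ii).

For (iii), take $\eta=p\otimes p$, and write $p_j=p(\zeta_j)$ and $H_{jl}=H(\zeta_j,\zeta_l)$. For $v\in\re^r$ put $\omega_j=v^T\xi_j$, so that $\omega_{\bar j}=\overline{\omega_j}$. The number $\Lambda=\sum_{l\geq2}H_{1l}\,p_l\,\omega_l$ is real, and
\[
v^TAv=p_1(\omega_1+\Lambda)^2+\Big(\sum_{j\geq2}p_j\omega_j^2+\sum_{j,l\geq2,\ j\neq l}H_{jl}\,p_jp_l\,\omega_j\omega_l-p_1\Lambda^2\Big).
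\]
The first term is nonnegative when $p\in P_+$. The second is a quadratic form on the real vector space of all $(\omega_2,\ldots,\omega_r)$ with $\omega_{\bar j}=\overline{\omega_j}$. At $(p,u)=(p_0,0)$ it equals
\[
\sum_{j=\bar j\geq2}p_j\omega_j^2+\sum_{j\neq\bar j}\Big(\mathrm{Re}(p_j\omega_j^2)+\gamma|p_j|^2|\omega_j|^2\Big).
\]
This is positive definite, since $p_j>0$ in the first sum and $\gamma|p_j|>1$ in the second. It stays positive definite for $(p,u)$ near $(p_0,0)$. Finally, rescale $u$ so that $\ball$ lies in the neighborhoods used above.
\end{proof}

\noindent
{\it Proof of Theorem~\ref{thm:up}} \,
First fix $(Z,F)$. Call the data of Lemma~\ref{lem:patch} a {\it patch}. A patch {\it certifies} $p$ if $A(p,\eta;\cdot)\succeq0$ on $\ball$ for some $\eta$. An {\it atlas} is a finite set of patches whose images $\zeta(\ball)$ cover $Z(\re)$.

Since $Z(\re)$ is compact, each nonzero $p_0\in P_+$ has an atlas whose patches all certify every $p\in P_+$ near $p_0$. The set of unit vectors in $P_+$ is compact too. So we can fix finitely many atlases such that each $p\in P_+$ is certified by all patches of one of them.

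Say that $\ell\in P^*$ is {\it carried} by a patch if there are finitely many $(u_\nu,w_\nu)\in\ball\times\re^r$ with
\begin{equation}\label{eq:carry}
\ell(p)=\sum_\nu w_\nu^TA(p,\eta;u_\nu)w_\nu\qquad\text{for all }(p,\eta).
\end{equation}
We claim that the following are equivalent for $\ell\in P^*$:
\begin{itemize}
\item[(a)] $\ell$ is a nonnegative combination of evaluations at points of $Z(\re)$;
\item[(b)] for each of the fixed atlases, $\ell$ is a sum of functionals carried by its patches.
\end{itemize}
By part (ii) of the lemma, (a) implies (b), and the total of all $\|w_\nu\|^2$ can be bounded by a constant times $\ell(1)$. Conversely, a functional carried by a patch is nonnegative on every $p$ that the patch certifies. So (b) implies $\ell\geq0$ on $P_+$. The cone generated by the evaluations has a compact base, hence is closed, and its dual is $P_+$. This gives (a).

Now let $(Z,F)$ run through the pairs of Lemma~\ref{lem:res}. A point $z$ lies in $\conv(S)$ if and only if there are functionals $\ell_Z$ satisfying (a) with
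\begin{equation}\label{eq:z}
\sum_Z\ell_Z(F)=z,\qquad\sum_Z\ell_Z(1)=1 .
\end{equation}
By (b), this amounts to choosing a finite family $(u_\nu,w_\nu)$ for each patch of each atlas, subject to three conditions. The right hand side of \eqref{eq:carry} must be independent of $\eta$. Different atlases of the same $Z$ must give the same sum $\ell_Z$. Finally, \eqref{eq:z} must hold.

These are finitely many equations. Each sets a sum, over the patches, of expressions $\sum_\nu w_\nu^TA'(u_\nu)w_\nu$ equal to some $z_i$, to $1$ or to $0$, where the $A'$ are polynomial matrices. For each equation, form the block diagonal matrix with one block per patch. We obtain a tuple $\widehat A$ such that
\begin{equation}\label{eq:red}
\conv(S)=\{z:\ (z,1,0)\in\mc{C}_\infty(\widehat A)\}.
\end{equation}
Since every $\ell_Z(1)\leq1$, the same equality holds with $\mc{C}_R(\widehat A)$ for some finite $R$. Apply Theorem~\ref{thm:mat}, and subtract $1$ from the appropriate component of $f$.
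\qed

\bigskip
\noindent
{\it Remark:} For $d=1$, the cone $\mc{C}_\infty(\widehat A)$ is a projection of a spectrahedron, by the solution of the truncated matrix moment problem on an interval. So \eqref{eq:red} gives another proof of the compact case of Scheiderer's theorem on curves \cite{Sch1}. As in that paper, the argument gives no explicit bound on the number of variables.

\bigskip
A compact convex set in $\re^m$ is the convex hull of its boundary. In the semialgebraic case the boundary has dimension at most $m-1$, and we get the following.

\begin{cor}
For $m\geq2$, every nonempty compact convex semialgebraic set in $\re^m$ is a section of $\conv(f(T))$, with $f$ quadratic and $T$ an intersection of $m$ ellipsoids.
\end{cor}

With about twice as many constraints, neither sections nor convex hulls are needed.

\begin{pro}
Every compact semialgebraic set $S$ of dimension $d$ is an affine image of an elliptic set defined by $2d+3$ quadratic equations.
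\end{pro}

\begin{proof}
Let $Z$ be the disjoint union of the varieties in Lemma~\ref{lem:res}. It is smooth and affine, so a general linear projection embeds it as a closed subvariety of affine space of dimension $e=2d+1$. Thus $S=F(Z(\re))$ with $F=\sum F_\alpha u^\alpha$. We may assume $\|u\|\leq\frac12$ on $Z(\re)$.

Use the $e+2$ equations \eqref{eq:face}, with $e$ in place of $d$, with $r=1$ and $D$ large, and with one extra coordinate in each of the vectors $a,b_i$. Restrict them to the affine subspace where $\rho=0$, $w_0=\delta$, and $\sum g_\alpha w_\alpha=0$ for each of finitely many equations $\sum g_\alpha u^\alpha$ defining $Z$. Solutions have $w_\alpha=\delta u^\alpha$ and $u\in Z(\re)$. For small $\delta>0$ every such $u$ occurs, because the extra coordinate can be chosen to make $\|a\|=1$. The linear map $\delta^{-1}\sum F_\alpha w_\alpha$ therefore has image $S$.
\end{proof}

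\section{Fewer constraints}

We now show that no constraint can be saved in Theorem~\ref{thm:up}, even by the general representations \eqref{def:rep}.

\begin{theorem}\label{thm:low}
Let $S$ be a compact semialgebraic set of dimension $d\geq2$, and let $D\geq12$.
\begin{itemize}
\item[(i)] The level of $M_D(S)$ is exactly $d+1$.
\item[(ii)] If the sets $T_j$ in a representation \eqref{def:rep} of $M_D(S)$ are not required to be elliptic, then one of them still has at least $d$ constraints.
\end{itemize}
\end{theorem}

The upper bound in (i) is Theorem~\ref{thm:up}. For the lower bounds, note that some coordinate projection of $S$ to $\re^d$ has interior points. So we may assume that $S\subset\re^d$ has interior points and that $D=12$.

Suppose that a representation violating (i) or (ii) exists. Replace each inequality $q_i\geq0$ by an equation $q_i=t_i^2$. This preserves ellipticity, since we can first perturb the multipliers $\mu_i$ of the inequalities to be positive. After homogenizing, each $T_j$ gives a set
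\[
X=\{x=(x_0,\ldots,x_n):\ B(x,x)=0,\ x_0\neq0\},
\]
where $B=(B_1,\ldots,B_k)$ is a vector of symmetric bilinear forms. Let $\mc{K}(X)$ be the cone of finite sums of matrices $xx^T$ with $x\in X$, including $0$. Then $\mc{H}(T_j)$ is the section $Y_{00}=1$ of $\mc{K}(X)$, and we include this equation in $L$. The semidefinite cone is also of the form $\mc{K}(X)$, with $k=0$ and $X$ the set of all nonzero vectors. We call these sets $X$ the {\it blocks}.

If $x,x'\in X$ and $x_0=x_0'=1$, then $2B(x,x')=-B(x-x',x-x')$. Hence each block satisfies one of the following:
\begin{equation}\label{eq:hyp}
\begin{array}{l}
k\leq d-1;\quad\text{or}\\[2pt]
k\leq d,\ \text{ and some $\mu$ has }\mu^TB(x,x')\neq0\text{ for all nonproportional }x,x'\in X.
\end{array}
\end{equation}

The plan is as follows. We foliate the parameter space so that an S-lemma holds on each leaf, for forms with suitable zeros. Condition \eqref{eq:hyp} ensures that the leaves have positive dimension. We then force these zeros by the square of a cubic, and conclude that the Motzkin polynomial is a sum of squares.

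The first step is a cone factorization in the sense of \cite{GPT}. We choose it semialgebraically, as in \cite{Faw}.

\begin{lem}\label{lem:fac}
After repeating and discarding blocks, there are an open ball $U\subset S$ and analytic maps $\phi_j:U\to X_j$ with the following property. Let $F_j$ be the smallest face of $\mc{K}(X_j)$ containing all $\phi_j(s)\phi_j(s)^T$. Every nonnegative polynomial $p$ of degree at most $12$ with a zero in $U$ can be written as
\[
p(s)=\sum_jQ_j(\phi_j(s))\qquad(s\in U),
\]
where each $Q_j$ is a quadratic form that is nonnegative on $F_j$.
\end{lem}

\begin{proof}
By Carath\'eodory's theorem, we can repeat blocks so that every $[s]_{12}$ with $s\in S$ has a lift $Y_j=x_jx_j^T$ with $x_j\in X_j\cup\{0\}$. Choose $x_j=\phi_j(s)$ semialgebraically. On some open ball $U$, each $\phi_j$ is analytic, and is either identically zero or nowhere zero.

Take a relative interior point $(z,Y)$ of the convex hull of the lifts over $U$. It lies in $L$, and each $Y_j$ lies in the relative interior of $F_j$ \cite[Theorems~18.1, 18.2]{Roc}. Write $p(s)=\ell([s]_{12})$ with $\ell$ linear. Then $\ell(z)\geq0$ whenever $(z,Y)\in L$ and $Y\in\prod F_j$. Lagrange duality applies because of the relative interior point \cite[Theorem~28.2]{Roc}. It gives $\ell(z)=\gamma+\sum Q_j\bullet Y_j$ on $L$, with $\gamma\geq0$ and $Q_j\geq0$ on $F_j$. A zero of $p$ in $U$ forces $\gamma=0$. Discard the blocks with $\phi_j=0$.
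\end{proof}

In the next two lemmas we fix one block and omit its index. A quadratic form is {\it admissible} if it is nonnegative on $F$.

Let $E$ be a linear subspace spanned by points of $\phi(U)$. Let $B'$ consist of $h$ of the forms $B_i$, whose restrictions to $E$ are a basis of the span of all the $B_i|_E$. A tuple $x_1,\ldots,x_N\in\phi(U)\cap E$ is called {\it rigid} if
\begin{itemize}
\item[(R1)] for each $i$, the vectors $B'(x_i,x_l)$ with $l\neq i$ span $\re^h$;
\item[(R2)] every solution $\lambda_1,\ldots,\lambda_N\in\re^h$ of the system
\begin{equation}\label{eq:rig}
(\lambda_i-\lambda_l)^TB'(x_i,x_l)=0\qquad\text{for all } i,l
\end{equation}
has $\lambda_1=\cdots=\lambda_N$.
\end{itemize}
The name comes from the infinitesimal rigidity of frameworks \cite{AR}, whose equations have the same shape. If $h=0$, every tuple is rigid.

\begin{lem}\label{lem:S}
If an admissible form $Q$ vanishes at the points of a rigid tuple, then $Q-\lambda^TB'$ is positive semidefinite on $E$. Here $\lambda\in\re^h$ is the unique solution of
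\begin{equation}\label{eq:mult}
Q(x_1,x_l)=\lambda^TB'(x_1,x_l)\qquad(2\leq l\leq N).
\end{equation}
\end{lem}

\begin{proof}
First let $Q$ be any form that is nonnegative on $X\cap E$ and vanishes at the $x_i$. By (R1), the equations $B'(x,x)=0$ define $X\cap E$ near $x_i$ and have independent differentials on $E$. Each $x_i$ minimizes $Q$ on $X\cap E$. So there is a multiplier $\lambda_i$ with
\[
Q(x_i,v)=\lambda_i^TB'(x_i,v)\qquad(v\in E).
\]
The symmetry of $Q(x_i,x_l)$ gives \eqref{eq:rig}. Hence all $\lambda_i$ equal one vector $\lambda$, which is determined by \eqref{eq:mult}. Every $x_i$ lies in the kernel of $G=(Q-\lambda^TB')|_E$.

Let $v\in E$ satisfy $B'(x_1,v)=0$. There is a curve $x(t)=x_1+tv+o(t)$ in $X\cap E$, and
\[
0\leq Q(x(t))=G(x(t)-x_1)=t^2G(v)+o(t^2).
\]
So $G(v)\geq0$. By (R1), each vector of $E$ differs from such a $v$ by a combination of the $x_l$. Thus $G\succeq0$.

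It remains to show that admissible forms are nonnegative on $X\cap E$. It suffices to prove $\mc{K}(X\cap E)\subseteq F$. Otherwise $F\cap\mc{K}(X\cap E)$ is a proper face of $\mc{K}(X\cap E)$. Then some form $Q'$ vanishes on this face, is nonnegative on $X\cap E$, and is not identically zero there \cite[Theorem~11.6]{Roc}. By the first part, some $Q'-\lambda^TB'$ is positive semidefinite on $E$. It vanishes on the spanning set $\phi(U)\cap E$, so it is zero on $E$. Then $Q'=0$ on $X\cap E$, a contradiction.
\end{proof}

Next we look for rigid tuples. Consider analytic coordinates $(y,t)$ on an open subset of $U$, ranging over a product of open boxes in $\re^{d-e}\times\re^e$, with $e\geq1$. The {\it leaves} are the sets where $y$ is constant. Let $E_y$ be the span of the vectors $\phi(y,t)$. By analyticity, shrinking the box of $t$ does not change $E_y$.

The span of the forms $B_i|_{E_y}$ has the same dimension as the span of the vectors $B(\phi(y,t),\phi(y,t'))$. Shrink the box of $y$ around a point where this dimension takes its maximum $h$. Then one choice of $B'$ works for every $E_y$. We call the result a {\it chart of type $(e,h)$}.

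Put $N=\max(2,e^2)$. The chart is {\it rigid} if the tuple $\phi(y,t_1),\ldots,\phi(y,t_N)$ is rigid for some $(y,t_1,\ldots,t_N)$. Conditions (R1) and (R2) say that certain analytic matrices have the largest possible rank. So in a rigid chart they hold {\it generically}, that is, off the zero set of a nonzero analytic function.

\begin{lem}\label{lem:chart}
Every nonempty open subset of $U$ contains a rigid chart.
\end{lem}

\begin{proof}
Consider the map $s\mapsto[\phi(s)]$ to projective space on the given open set. If it is nowhere an immersion, then it is constant on the leaves of some chart with $e=1$. This chart has $h=0$ and is rigid. Otherwise we shrink the open set so that the map is injective.

Start with a chart with $e=d$, so that $e-h\geq d-k\geq0$. We will replace any nonrigid chart having $e-h\geq d-k$ by a chart with the same property and with a smaller $e\geq1$. This proves the lemma.

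Let the chart be nonrigid, so that $h\geq1$. Write $\beta(t,t')=B'(\phi(y,t),\phi(y,t'))$, suppressing $y$. We claim that, on smaller boxes, there is an analytic map $c(y,t)\in\re^h$ with
\begin{equation}\label{eq:flex}
\big(c(y,t)-c(y,t')\big)^T\beta(t,t')=0\quad\text{for all }y,t,t',\qquad\partial_tc\not\equiv0 .
\end{equation}

{\it Case 1: $\det[\beta(t,t_1),\ldots,\beta(t,t_h)]$ vanishes identically.} For each $(y,t)$, the vectors $\beta(t,t')$ span a proper subspace of $\re^h$. This subspace varies analytically near a point where its dimension is maximal. Let $c(y,t)$ be an analytic unit vector orthogonal to it. The identity in \eqref{eq:flex} holds because $\beta$ is symmetric. If $c$ did not depend on $t$, then $c^TB'$ would vanish on $E_y$, contrary to the choice of $B'$.

{\it Case 2: the determinant does not vanish identically.} For a generic tuple and each $i$, any $h$ or fewer of the vectors $\beta(t_i,t_l)$, $l\neq i$, are independent. Since $N\geq h+1$, condition (R1) holds generically. Let $\Lambda_j$ be the solution space of \eqref{eq:rig} for the points $t_1,\ldots,t_j$, and let $n_j$ be its generic dimension. Then $n_1=h$, and $n_N>h$ because the chart is not rigid. The restriction map $\Lambda_{j+1}\to\Lambda_j$ generically has a kernel of dimension $\max(h-j,0)$. Therefore
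\[
h+\tbinom h2\ \geq\ n_h\ \geq\ n_{h+1}\ \geq\ \cdots\ \geq\ n_N\ >\ h .
\]
These $N-h+1\geq2\binom h2+1$ integers take at most $\binom h2$ values. So $n_j=n_{j+1}=n_{j+2}>h$ for some $j\geq h$. The restriction $\Lambda_{j+2}\to\Lambda_j$ is then bijective for generic $(y,t_1,\ldots,t_j,t,t')$.

Fix $t_1,\ldots,t_j$ so that this bijectivity and the above independence hold for generic $(y,t,t')$. On a small box, choose an analytic element $(\lambda_1(y),\ldots,\lambda_j(y))$ of $\Lambda_j$ whose entries are not all equal. On smaller boxes, the first $h$ of the equations
\begin{equation}\label{eq:ext}
(c(y,t)-\lambda_i(y))^T\beta(t,t_i)=0\qquad(1\leq i\leq j)
\end{equation}
determine an analytic map $c$. For generic $(y,t,t')$, the chosen element extends to $\Lambda_{j+2}$, and its two new entries must be $c(y,t)$ and $c(y,t')$. By continuity, all of \eqref{eq:ext} and the identity in \eqref{eq:flex} hold throughout these boxes. For generic $y$, the vectors $\beta(t,t_i)$ span $\re^h$ as $t$ ranges over any open set. So if $c$ did not depend on $t$, then \eqref{eq:ext} would give $\lambda_i=c$ for all $i$, which is false. This proves the claim.

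Shrink the boxes so that $\partial_tc$ has constant rank $r$, where $1\leq r\leq h$. We show that $r<e$. If $r=e$, then $r=h=e$, so we are in the second case of \eqref{eq:hyp}. Fix $y$ and write $\mu^TB=\nu^TB'$ on $E_y$. Since $[\phi]$ is injective, $\nu^T\beta(t,t')\neq0$ for all $t\neq t'$. On the other hand, $c(y,\cdot)$ is an open map. So some difference $c(y,t)-c(y,t')$ is a nonzero multiple of $\nu$, which contradicts \eqref{eq:flex}.

By the constant rank theorem, there are local coordinates $(y,y',\tau)$, with $y'\in\re^r$ and $\tau\in\re^{e-r}$, in which $c=c(y,y')$ and $\partial_{y'}c$ has rank $r$. Differentiate \eqref{eq:flex} in the coordinates $y'$ of the first point, and evaluate at two points with the same $(y,y')$. This gives
\[
(\partial_{y'}c)^T\,B'\big(\phi(y,y',\tau),\phi(y,y',\tau')\big)=0 .
\]
So $r$ independent combinations of $B'$ vanish on the span of each new leaf, where $(y,y')$ is constant. After shrinking, we obtain a chart of type $(e-r,h')$ with $h'\leq h-r$, as required.
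\end{proof}

Different blocks have different leaves. A single cubic supplies rigid tuples for all of them.

\begin{lem}\label{lem:cubic}
After an affine change of the coordinates $s$, we have $0\in U$, and there is a polynomial $g$ of degree at most three, with $g(0)\neq0$ and with a zero in $U$, such that the following holds for each block. Near $0$ there exist
\begin{itemize}
\item analytic coordinates $(v,s_1)\in\re^{d-1}\times\re$, centered at $0$,
\item an analytic vector $\psi=(\psi_0,\ldots,\psi_{\nu-1})^T$ with $\psi_i(v,s_1)=s_1^i+O(s_1^\nu)$,
\item symmetric matrices $G_Q(v)$, analytic in $v$ and linear in the quadratic form $Q$,
\end{itemize}
such that $Q(\phi)=\psi^TG_Q(v)\psi$. Moreover, $G_Q(v)\succeq0$ whenever $Q$ is admissible and $Q(\phi)$ vanishes on $U\cap\{g=0\}$. The neighborhood of $0$ does not depend on $Q$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:chart} to the blocks in turn. We obtain rigid charts with a common point, which we take as the origin for now. Choose the linear coordinate $s_1$ so that, in every chart, its differential along the leaf through $0$ is nonzero at $0$. For small $\delta>0$, the restriction of $g_0=s_1^2-\delta^2$ to each of these leaves has two regular zeros, that is, zeros with nonzero differential. Let $\Omega$ be a small neighborhood of $(0,g_0)$ in the space of pairs $(s,g)$ with $\deg g\leq3$. On $\Omega$, both properties persist for the leaves through $s$, and $g(s)\neq0$.

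Call $(s,g)\in\Omega$ {\it good} for a chart if the restriction of $g$ to the leaf through $s$ has $N$ regular zeros whose images under $\phi$ form a rigid tuple. Good pairs form an open set, by the implicit function theorem. We show that they are dense.

Given $(s,g)\in\Omega$, there are $N$ regular zeros on the leaf that impose independent conditions on cubics. If $e=1$, take two distinct ones. If $e\geq2$, the regular zeros form a manifold of dimension $e-1$, on which some $e-1$ of the $s_i$ are local coordinates. So the cubics restrict to a space of dimension at least $\binom{e+2}{3}\geq e^2=N$, and such zeros exist. Rigid tuples are generic, so a small move of $y$ and of these $N$ points makes the tuple rigid. By independence, a small change of $g$ makes the new points regular zeros. Finally, move $s$ onto the new leaf. This proves density.

Hence we can fix $g$ and a nonempty open set of points $s$ for which $(s,g)$ is good for every chart. We shrink this open set for each block in turn, as follows. The regular zeros can be chosen to depend analytically on $y$. Solving $h$ independent equations among \eqref{eq:mult} then defines $\lambda_Q(y)$, analytic in $y$ and linear in $Q$. By Lemma~\ref{lem:S}, the form $Q-\lambda_Q(y)^TB'$ is positive semidefinite on $E_y$ for every $Q$ as in the statement.

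Extend $y$ to $v$ so that $(v,s_1)$ are coordinates, and let $\partial=\partial/\partial s_1$ in these coordinates. Let $\nu$ be maximal such that $\phi,\partial\phi,\ldots,\partial^{\nu-1}\phi$ are independent somewhere, and shrink so that they are independent everywhere. Then $\partial^\nu\phi$ is an analytic combination of them, so their span is locally independent of $s_1$.

After doing this for all blocks, translate $s$ and each $v$ so that they vanish at one point of the remaining open set. Let $\Phi(v)$ have the columns $\partial^i\phi(v,0)/i!$, for $0\leq i<\nu$. Then $\phi=\Phi(v)\psi$ with $\psi$ as stated. Put $G_Q(v)=\Phi(v)^T\big(Q-\lambda_Q(y)^TB'\big)\Phi(v)$.
\end{proof}

The last step rescales a nonnegative polynomial that is not a sum of squares, an idea due to Scheiderer \cite{Sch2}. We use the Motzkin polynomial
\[
M(s_1,s_2)=s_1^4s_2^2+s_1^2s_2^4-3s_1^2s_2^2+1,
\]
which has these two properties (see \cite{CL}). We need two elementary facts, of which the second is classical.

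\begin{lem}\label{lem:lim}
\begin{itemize}
\item[(i)] Let the functions $f_\eps$ lie in a fixed finite-dimensional space of analytic germs at $0$. Suppose that $f_\eps(\eps v)$ is uniformly bounded on the unit ball along a sequence $\eps\to0$. Then a subsequence converges to a polynomial, uniformly on every compact set.
\item[(ii)] If a polynomial $p$ on $\re^d$ satisfies $0\leq p(s)\leq M(s_1,s_2)$, then it is a scalar multiple of $M$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Choose a basis $a_l$ of the space whose lowest order homogeneous parts are linearly independent, and let $o_l$ be their degrees. The functions $\eps^{-o_l}a_l(\eps v)$ converge to these parts, uniformly on compact sets. So the coefficients of $f_\eps(\eps v)$ with respect to these functions are bounded. Pass to a subsequence along which the coefficients converge.

(ii) The polynomial $p$ is bounded in $s_3,\ldots,s_d$, so it does not involve them. Its Newton polygon lies in that of $M$. The lattice points of the latter form four parity classes:
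\[
\{(0,0),(2,2),(4,2),(2,4)\},\quad\{(1,1),(3,3)\},\quad\{(2,1),(2,3)\},\quad\{(1,2),(3,2)\}.
\]
Both $p$ and its gradient vanish at $(\pm1,\pm1)$. So the part of $p$ in each class vanishes at $(1,1)$ together with its gradient. This says that its coefficients form an affine dependence among the exponents. The last three classes have none. The first has only one up to scaling, which gives $M$.
\end{proof}

\noindent
{\it Proof of Theorem~\ref{thm:low}} \,
Let $g$ be as in Lemma~\ref{lem:cubic}. For $\eps>0$, the polynomial
\[
p_\eps(s)=g(s)^2\,M(s_1/\eps,\,s_2/\eps)
\]
is nonnegative, has degree at most $12$, and has a zero in $U$. By Lemma~\ref{lem:fac}, $p_\eps=\sum_jQ_{j,\eps}(\phi_j)$ on $U$, with admissible $Q_{j,\eps}$. Each summand is nonnegative, so it vanishes on $U\cap\{g=0\}$.

As $\eps\to0$, we have $p_\eps(\eps s)\to g(0)^2M(s_1,s_2)$. By Lemma~\ref{lem:lim}(i), along a subsequence each $Q_{j,\eps}(\phi_j(\eps s))$ converges to a nonnegative polynomial. By part (ii), each limit is a multiple of $M$. Fix a block whose limit is $\gamma M$ with $\gamma>0$, and omit its index.

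With $\Delta=\diag(1,\eps,\ldots,\eps^{\nu-1})$, put
\[
\widetilde G_\eps(v)=\Delta\,G_{Q_\eps}(\eps v)\,\Delta\succeq0,\qquad\widetilde\psi_\eps(v,s_1)=\Delta^{-1}\psi(\eps v,\eps s_1).
\]
Let $\sigma(v,s_1)$ be the linear part of $s_2$ in the coordinates $(v,s_1)$. Uniformly on compact sets,
\[
\widetilde\psi_\eps\to[s_1]_{\nu-1},\qquad\widetilde\psi_\eps^{\,T}\widetilde G_\eps\widetilde\psi_\eps\to\gamma M(s_1,\sigma(v,s_1)).
\]
Integrate the second relation over $0\leq s_1\leq1$. The matrices $\int_0^1\widetilde\psi_\eps\widetilde\psi_\eps^{\,T}ds_1$ converge to a positive definite matrix. Since $\widetilde G_\eps\succeq0$, it follows that $\widetilde G_\eps$ is bounded on compact sets. Apply Lemma~\ref{lem:lim}(i) to its entries. We obtain a polynomial matrix $G(v)$, positive semidefinite on $\re^{d-1}$, with
\[
\gamma M(s_1,\sigma(v,s_1))=[s_1]_{\nu-1}^T\,G(v)\,[s_1]_{\nu-1}.
\]

The linear forms $s_1$ and $\sigma$ are independent. So there are $\bar v\in\re^{d-1}$ and $\alpha\in\re$ with $\sigma(\tau\bar v,s_1)=\tau+\alpha s_1$. A positive semidefinite polynomial matrix in one variable can be written as $W(\tau)^TW(\tau)$ with $W$ polynomial \cite{CLR}. Applying this to $G(\tau\bar v)$ shows that $M(s_1,\tau+\alpha s_1)$ is a sum of squares of polynomials. Then so is $M$, a contradiction.
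\qed

\begin{cor}
For every $k\geq2$, there is an intersection $T$ of $k+1$ ellipsoids such that $\mc{H}(T)$ has no $k$-representation. No fixed number of quadratic constraints, elliptic or not, represents all compact convex semialgebraic sets.
\end{cor}

\begin{proof}
Take $T$ from Example~\ref{exm:ball}, with $d=k$ and $D=12$. A $k$-representation of $\mc{H}(T)$ would give one of $M_{12}(\ball)$, contrary to Theorem~\ref{thm:low}(i). The second statement follows from Theorem~\ref{thm:low}(ii).
\end{proof}

\begin{exm}
The construction of Section~2 shows where the argument stops at $k=d+1$. Consider the $d+1$ equations $q_0=0$ and $u_i-a^Tb_i=0$, and the function $\kappa$, which is nonnegative on their solutions. At a zero of $\kappa$, its Lagrange multiplier is
\[
c(u)=\frac{(\|u\|^2,\,-2u)}{1-\frac13\|u\|^2}.
\]
This map satisfies \eqref{eq:flex} and has rank $d$. When $u$ is the parameter, the reduction in Lemma~\ref{lem:chart} therefore shrinks the leaves to points. \qed
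\end{exm}

\noindent
{\it Remark:} Without ellipticity, Theorems~\ref{thm:up} and~\ref{thm:low} leave the two possible values $d$ and $d+1$ for the number of constraints needed for $M_D(S)$. We do not know which is correct, nor whether the degree $12$ can be lowered.

\begin{thebibliography}{99}

\bibitem{AR}
L.~Asimow and B.~Roth. The rigidity of graphs, II.
{\it J. Math. Anal. Appl.}, 68 (1979), 171--190.

\bibitem{Bar}
A.~Barvinok. Feasibility testing for systems of real quadratic equations.
{\it Discrete Comput. Geom.}, 10 (1993), 1--13.

\bibitem{Bie}
D.~Bienstock. A note on polynomial solvability of the CDT problem.
{\it SIAM J. Optim.}, 26 (2016), 488--498.

\bibitem{BCR}
J.~Bochnak, M.~Coste and M.-F.~Roy. {\it Real Algebraic Geometry}. Springer, 1998.

\bibitem{BKT}
M.~Bodirsky, M.~Kummer and A.~Thom.
Spectrahedral shadows and completely positive maps on real closed fields.
arXiv:2206.06312.

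\bibitem{BA13}
S.~Burer and K.~Anstreicher.
Second-order-cone constraints for extended trust-region subproblems.
{\it SIAM J. Optim.}, 23 (2013), 432--451.

\bibitem{BA26}
S.~Burer and K.~Anstreicher.
Applications of the Lorentz positive cone in nonconvex quadratic optimization.
arXiv:2609.32017.

\bibitem{CL}
M.-D.~Choi and T.-Y.~Lam. Extremal positive semidefinite forms.
{\it Math. Ann.}, 231 (1977), 1--18.

\bibitem{CLR}
M.-D.~Choi, T.-Y.~Lam and B.~Reznick. Real zeros of positive semidefinite forms, I.
{\it Math. Z.}, 171 (1980), 1--26.

\bibitem{Faw}
H.~Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$.
{\it Comm. Math. Phys.}, 386 (2021), 1319--1335.

\bibitem{GPT}
J.~Gouveia, P.~Parrilo and R.~Thomas. Lifts of convex sets and cone factorizations.
{\it Math. Oper. Res.}, 38 (2013), 248--264.

\bibitem{GP}
D.~Grigoriev and D.~Pasechnik.
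Polynomial-time computing over quadratic maps I: sampling in real algebraic sets.
{\it Comput. Complexity}, 14 (2005), 20--52.

\bibitem{HN}
J.W.~Helton and J.~Nie.
Sufficient and necessary conditions for semidefinite representability of convex hulls and sets.
{\it SIAM J. Optim.}, 20 (2009), 759--791.

\bibitem{Hir}
H.~Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II.
{\it Ann. of Math.}, 79 (1964), 109--326.

\bibitem{KN}
M.~Kummer and T.~Netzer. The generalized Lax conjecture for strictly hyperbolic polynomials.
arXiv:2609.24542.

\bibitem{Nem}
A.~Nemirovski. Advances in convex optimization: conic programming.
{\it Proceedings of the International Congress of Mathematicians, Madrid 2006}, Vol.~I, 413--444.

\bibitem{Nie}
J.~Nie. Convex hulls of quadratically parameterized sets with quadratic constraints.
arXiv:1110.2526.

\bibitem{OAI}
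OpenAI. Hyperbolicity cones without semidefinite lifts.
Preprint, October 2026, github.com/openai/math.

\bibitem{Roc}
R.T.~Rockafellar. {\it Convex Analysis}. Princeton University Press, 1970.

\bibitem{Sch1}
C.~Scheiderer. Semidefinite representation for convex hulls of real algebraic curves.
{\it SIAM J. Appl. Algebra Geom.}, 2 (2018), 1--25.

\bibitem{Sch2}
C.~Scheiderer. Spectrahedral shadows.
{\it SIAM J. Appl. Algebra Geom.}, 2 (2018), 26--44.

\end{thebibliography}
\end{document}
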